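# Continuous Losses That Never Hallucinate Exist Exactly in Dimension at Most One

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor *hallucinates* when it reports an outcome of probability zero. A low-dimensional surrogate can cause this. So can the target loss itself, and then no consistent surrogate avoids it. Nueve, Waggoner, Kimpara and Finocchiaro observed this for Hamming loss and conjectured that it is widespread in structured prediction.

We determine when it can be avoided. On a finite outcome space, a loss never hallucinates if and only if it is the expected cost of a Markov search that starts at the report and stops at the true outcome. Our main result is that a compact metric outcome space carries a continuous loss that never hallucinates if and only if its topological dimension is at most one. In particular, every continuous loss for two or more real outputs hallucinates. No convexity, smoothness, symmetry or invariance is assumed.

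We then ask how much discretization helps. On $\mathbb Z^d$, a loss can be bounded on neighbors, diverge with distance and never hallucinate exactly when $d\le2$. On strings of $d$ bits, no hallucination-free loss approximates Hamming distance better than the 0-1 loss does, up to a constant factor.

## 1 Introduction

Structured prediction uses target losses that give partial credit, so that a nearly correct string, location or image costs less than a badly wrong one. A consistent learner converges to the report with the least expected loss. When several outcomes are possible, this report may be a compromise that cannot occur at all.

Nueve et al. [1] call such a report a hallucination. They prove that square-loss polytope embeddings of $n$ labels, with the nearest-vertex link, hallucinate in fewer than $n-1$ dimensions. For the 0-1 loss, raising the dimension cures this. They also show that Hamming loss on three bits has a Bayes-optimal report of probability zero, which no calibrated surrogate can cure. They conjecture that many structured losses share this defect.

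The conjecture raises a design question: is the defect caused by the losses in use, or by the outcome space? On the real line, absolute loss gives partial credit, and a median can always be chosen in the support. One might hope that a carefully designed or learned loss could do the same for richer outputs.

Work on surrogate dimension [2, 3, 4] takes the target as given and does not address this question. Blau and Michaeli [5] show that low distortion conflicts with reproducing the *distribution* of the outcomes. Staying in the *support* is a much weaker demand, which both the mode and the median can meet.

The closest earlier mathematics is potential theory. After a change of sign, the requirement that the best report lie in the support is Frostman's maximum principle [6]. Stronger maximum principles are known to characterize potentials of finite Markov chains [7]. Dimension is known to matter for Riesz kernels [6] and for whether a Lévy process hits points [8]. Resistance forms give examples on many fractals [9]. These results concern special kernels or special spaces. We know of no earlier characterization of the spaces that carry a continuous hallucination-free loss.

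We first characterize all hallucination-free losses on finite spaces (Theorem 1). We then show that a compact metric space carries a continuous one if and only if its dimension is at most one (Theorem 2). For continuous outputs, this proves the conjecture of [1] for *every* continuous loss. Next, we bound the partial credit available on a graph by its effective resistance (Theorem 5), which gives a sharp threshold for integer lattices (Corollary 6). Finally, we show that hallucination persists under any distortion of Hamming loss that is sublinear in the number of bits (Theorem 7).

## 2 Background and Notation

Let $\mathcal Y$ be an outcome space. A *loss* is a function $\ell:\mathcal Y\times\mathcal Y\to\mathbb R_+$ with $\ell(y,y)=0$, where $\ell(x,y)$ is the cost of reporting $x$ when $y$ occurs. Any cost function for which the truth is a best report takes this form after subtracting $\ell(y,y)$. The loss is *separating* if $\ell(x,y)>0$ for $x\ne y$.

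For distributions $p$ and $\mu$ we write $\ell(x,p)=\mathbb E_{Y\sim p}\,\ell(x,Y)$ and $\ell(\mu,y)=\mathbb E_{X\sim\mu}\,\ell(X,y)$. The 0-1 loss is denoted by $\ell_{0\text{-}1}$.

### 2.1 Hallucination by the Target Loss

**Definition 1 (Hallucination).** A loss $\ell$ is *hallucination-free* if
$$\min_{y\in\operatorname{supp}p}\ell(y,p)<\ell(x,p)$$
for every finitely supported distribution $p$ and every $x\notin\operatorname{supp}p$. It *forces a hallucination* if the reverse strict inequality holds for some such $p$ and $x$.

When minimizers exist, the first condition says that all of them lie in the support, as in [1]. The second says that, for some $p$, none of them does. Every calibrated surrogate then hallucinates at $p$, whatever its dimension.

A hallucination-free loss is separating, and it stays hallucination-free on every subset of $\mathcal Y$. Losses that satisfy neither condition hallucinate only through ties, and ties can be removed.

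**Lemma 1.** *Suppose that $\ell$ does not force a hallucination.*

*(a) For every $\epsilon>0$, the loss $\ell+\epsilon\ell_{0\text{-}1}$ is hallucination-free.*

*(b) If $\mathcal Y$ is a compact metric space and $\ell$ is continuous and separating, then $\sqrt\ell$ is hallucination-free. Moreover, for every Borel distribution $p$, all minimizers of its expected loss lie in $\operatorname{supp}p$.*

Part (a) follows from $\ell_{0\text{-}1}(x,p)=1-p(\{x\})$. Part (b) is proved in Appendix A.1.

### 2.2 Effective Resistance and Topological Dimension

A *network* is a finite connected graph with positive edge lengths. The energy of a function $g$ and the effective resistance are
$$\mathcal E(g)=\sum_{\text{edges }uv}\frac{(g(u)-g(v))^2}{\operatorname{len}(uv)},\qquad R(x,y)=\sup_{g\text{ nonconstant}}\frac{(g(x)-g(y))^2}{\mathcal E(g)}.$$

We use the following standard facts [9, 10]. The function $R$ is a metric, it is at most the path distance, and it is unchanged by subdividing edges. It is therefore defined at interior points of edges too, with $\mathcal E(g)=\int|g'|^2$ for piecewise linear $g$. If $Q$ is the Laplacian of the network and $Q^+$ its pseudoinverse, then
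$$R(x,y)=Q^+_{xx}+Q^+_{yy}-2Q^+_{xy}.\tag{1}$$

For a compact metric space, $\dim\mathcal Y$ denotes the topological (covering) dimension. A ball in $\mathbb R^d$ has dimension $d$. A *partition* between disjoint closed sets $A$ and $B$ is a closed set whose complement is the union of two disjoint open sets, one containing $A$ and the other containing $B$. We use two classical theorems.

- **Theorem on partitions** [11, §1.7]. We have $\dim\mathcal Y\le1$ if and only if any two pairs $(A_1,B_1)$, $(A_2,B_2)$ of disjoint closed sets admit respective partitions that are disjoint from each other.
- **Freudenthal's theorem** [11, §1.13]. If $\dim\mathcal Y\le1$, there are finite graphs $K_1,K_2,\dots$, viewed as polyhedra, and piecewise linear maps $f_j:K_j\to K_{j-1}$ such that $\mathcal Y$ is homeomorphic to $\{(x_j)\in\prod_jK_j: f_j(x_j)=x_{j-1}\}$.

## 3 Search Costs and Existence of Hallucination-Free Losses

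We first represent every finite hallucination-free loss by a Markov chain (§3.1). We use the chain to rule out dimension two (§3.2), and then construct a loss on every space of smaller dimension (§3.3).

### 3.1 Search Cost Construction

For a Markov chain $(X_t)$ and a set $Z$, let $\tau_Z=\min\{t\ge0:X_t\in Z\}$. Let $\tau_Z^+$ be the same minimum over $t\ge1$.

**Construction 1 (Search Cost).** Let $\mathcal Y$ be finite. Choose an irreducible transition matrix $P$ on $\mathcal Y$ with zero diagonal, and step costs $c(x,y)>0$ for $x\neq y$. The induced *search cost* is
$$\ell(x,y)=\mathbb E_x\sum_{t<\tau_y}c(X_t,y).$$

The costs may depend on the true outcome $y$, but the moves may not. For example, jumping to a uniformly random other label at cost $1/(|\mathcal Y|-1)$ gives the 0-1 loss.

**Theorem 1.** *A loss on a finite set of at least two outcomes is hallucination-free if and only if it is a search cost.*

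The proof starts from the familiar fact that an action that is never optimal is dominated by a mixture of other actions.

*Proof.* Let $\ell$ be hallucination-free and fix $x$. For every distribution $p$ on $\mathcal Y\setminus\{x\}$, some $x'\ne x$ has $\ell(x,p)-\ell(x',p)>0$. By the minimax theorem, there is a distribution $P(x,\cdot)$ on $\mathcal Y\setminus\{x\}$ such that
$$c(x,y):=\ell(x,y)-\sum_{x'}P(x,x')\,\ell(x',y)>0\qquad\text{for all }y\neq x.\tag{2}$$
From every $x\ne y$, some possible step strictly decreases $\ell(\cdot,y)$. Hence $y$ is reachable from $x$, and $P$ is irreducible. By (2), the process
$$\ell(X_{t\wedge\tau_y},y)+\sum_{s<t\wedge\tau_y}c(X_s,y)$$
is a martingale. Letting $t\to\infty$ shows that $\ell$ is the search cost of $(P,c)$.

Conversely, a search cost satisfies (2), by conditioning on the first step. If $p(\{x\})=0$, averaging (2) over $y\sim p$ shows that $x$ does not minimize $\ell(\cdot,p)$. ∎

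We need two properties of the search. It finds a nearby outcome before it reaches distant ones, and losses have bounded quadratic variation along its path.

**Lemma 2.** *Let $\ell$ be a search cost with values in $[0,B]$, and let $Z\subseteq\mathcal Y$ be nonempty. For $y\notin Z$ and $a\in Z$,*
$$\Pr\nolimits_x[\tau_Z<\tau_y]\le\frac{\ell(x,y)}{\min_{z\in Z}\ell(z,y)},\tag{3}$$
$$\mathbb E_x\sum_{t<\tau_Z}\big(\ell(X_{t+1},a)-\ell(X_t,a)\big)^2\le B^2.\tag{4}$$

*Proof.* By (2), $\ell(X_{t\wedge\tau_y},y)$ is a nonnegative supermartingale. Stopping it at $\tau_Z$ gives (3).

For (4), the process $v_t=B-\ell(X_{t\wedge\tau_Z},a)$ is a submartingale with values in $[0,B]$. Thus
$$\mathbb E[v_{t+1}^2-v_t^2]=\mathbb E(v_{t+1}-v_t)^2+2\,\mathbb E[v_t(v_{t+1}-v_t)]\ge\mathbb E(v_{t+1}-v_t)^2.$$
Summing over $t$ gives (4). ∎

### 3.2 Hallucination in Two or More Dimensions

**Theorem 2.** *For a nonempty compact metric space $\mathcal Y$, the following are equivalent.*

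1. *Some continuous loss on $\mathcal Y$ is hallucination-free.*
2. *Some continuous separating loss on $\mathcal Y$ does not force a hallucination.*
3. *$\dim\mathcal Y\le1$.*

Lemma 1(b) gives $2\Rightarrow1$. We prove $1\Rightarrow3$ here and $3\Rightarrow2$ in §3.3.

For square loss, two equally likely outcomes already produce a hallucination. That argument cannot work in general, since for any metric loss the likelier of two outcomes is an optimal report. We count the steps of the search instead. At resolution $\eta$, bounded quadratic variation allows only $O(\eta^{-2})$ steps. A planar region has on the order of $\eta^{-2}$ sites, and continuity makes the search revisit almost all of them many times.

**Proposition 3.** *Let $\ell$ be a continuous hallucination-free loss on a compact metric space $\mathcal Y$. For any $a,b\in\mathcal Y$, the image of*
$$F:\mathcal Y\to\mathbb R^2,\qquad F(x)=\big(\ell(x,a),\ell(x,b)\big),$$
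*has area zero.*

*Proof.* Put $B=\max\ell$, $Z=\{a,b\}$ and $\gamma(y)=\min\{\ell(a,y),\ell(b,y)\}$. The function $\gamma$ is continuous and is positive outside $Z$. So every point outside $Z$ has a compact neighborhood $C$, disjoint from $Z$, with
$$\ell(x,y)\le\tfrac12\gamma(y)\qquad\text{for all }x,y\in C.\tag{5}$$
Countably many such sets cover $\mathcal Y\setminus Z$. It suffices to fix one and show that the area $\alpha$ of $F(C)$ is zero.

Fix $\epsilon\in(0,\frac12)$. By compactness, $C$ is covered by finitely many subsets $C_1,\dots,C_k$ such that
$$\ell(x,y)\le\epsilon\gamma(y)\qquad\text{whenever }x,y\in C_i.\tag{6}$$

For $\eta>0$, choose a maximal set $W\subseteq C$ whose points have images under $F$ at pairwise distance at least $\eta$. This set is finite. The discs of radius $\eta$ around its images cover $F(C)$, so
$$|W|\ge\frac{\alpha}{\pi\eta^2}.$$
Apply Theorem 1 to the restriction of $\ell$ to $W\cup Z$, and start the resulting chain at any point of $W$.

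**Part 1 (The search is short).** Before the step that enters $Z$, every step joins two distinct points of $W$, and so moves $F$ by at least $\eta$. Applying (4) to both coordinates of $F$ gives
$$\eta^2(\mathbb E\tau_Z-1)\le2B^2.\tag{7}$$

**Part 2 (The search is long).** All but at most $k$ points $y\in W$ share a set $C_i$ with another point $y'\in W$. Consider such a $y$.

By (3) and (5), the chain reaches $y$ before $Z$ with probability at least $\frac12$. By (3) and (6), from $y$ it travels to $y'$ and back to $y$ before entering $Z$ with probability at least $1-2\epsilon$. The expected number of visits to $y$ before $\tau_Z$ is therefore at least $1/(4\epsilon)$. Summing over $y$ gives
$$\mathbb E\tau_Z\ge\frac{|W|-k}{4\epsilon}.\tag{8}$$

Combining (7) and (8), we obtain
$$\frac\alpha\pi-k\eta^2\le4\epsilon\,(2B^2+\eta^2).$$
The number $k$ does not depend on $\eta$. Letting $\eta\to0$ and then $\epsilon\to0$ gives $\alpha=0$. ∎

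*Proof of Theorem 2, $1\Rightarrow3$.* Let $(A_1,B_1)$ and $(A_2,B_2)$ be pairs of disjoint closed sets. We may assume that all four sets are nonempty, since otherwise the empty set is a partition for one of the pairs. As $\ell$ is continuous and separating, there is $\Lambda>0$ with $\ell(x,a)\ge\Lambda$ whenever $x\in B_i$ and $a\in A_i$.

By compactness, there are finite sets $A_i'\subseteq A_i$ for which
$$F_i(x):=\min_{a\in A_i'}\ell(x,a)$$
is less than $\Lambda/2$ on $A_i$. It is at least $\Lambda$ on $B_i$.

The image of $(F_1,F_2)$ lies in a finite union of the images considered in Proposition 3, so it has area zero. Choose $(s_1,s_2)\in(\Lambda/2,\Lambda)^2$ outside this image. Then $\{F_i=s_i\}$ is a partition between $A_i$ and $B_i$, and these two partitions are disjoint. Hence $\dim\mathcal Y\le1$. ∎

Applying Theorem 2 to a closed ball gives the case of most practical interest.

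**Corollary 4.** *Let $\mathcal Y\subseteq\mathbb R^d$ have nonempty interior, with $d\ge2$. Every continuous separating loss on $\mathcal Y$ forces a hallucination. The distribution that witnesses this can be chosen with finite support inside any prescribed ball in $\mathcal Y$.*

This includes continuous losses computed by neural networks. A loss that is not separating already has an optimal report outside the support of a point mass.

### 3.3 Hallucination-Free Losses in One Dimension

One-dimensional spaces include intervals and trees, but also spaces with loops at every scale, such as the Sierpiński carpet and the Menger sponge. We treat all of them with one construction. Taking limits of resistance metrics is a standard idea in analysis on fractals [9], and the form of (9) comes from Tetali's formula for hitting times [12].

**Construction 2 (Layered Network).** Let $\dim\mathcal Y\le1$. Take $K_j$ and $f_j$ from Freudenthal's theorem, and add a one-point graph $K_0$ with the constant map $f_1$. For $j=1,2,\dots$, do the following.

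1. Make the edges of $K_j$ so long that $f_j$ has speed at most some $\lambda_j\le1$ along them, with $\lambda_j^2\operatorname{len}(K_j)\le2^{-j}$. This is possible because stretching by a factor $L$ divides the speed by $L$ and multiplies the total length by $L$.
2. Choose a finite set $V_j\subseteq K_j$ within path distance $2^{-j}$ of every point of $K_j$. Join each $v\in V_j$ to $f_j(v)$ by a new edge of length $2^{-j}$, called a *rung*.

Let $\Gamma_j$ be the connected network formed by $K_0,\dots,K_j$ and their rungs. Write $d_j$ for its path distance and $R_j$ for its resistance. For $x,y\in\mathcal Y$, put $\rho_j(x,y)=R_j(x_j,y_j)$.

*Proof of Theorem 2, $3\Rightarrow2$.*

**Part 1 (A continuous limit).** For $x\in\mathcal Y$, the points $x_j$ and $x_{j-1}$ are joined through a nearby rung by a path of length at most $3\cdot2^{-j}$. So for $j\ge i$,
$$\rho_j(x,y)\le d_i(x_i,y_i)+6\cdot2^{-i}.$$
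Each $\rho_j$ is a continuous pseudometric. The displayed bound and the triangle inequality show that the family is uniformly bounded and equicontinuous. A subsequence therefore converges uniformly to a continuous pseudometric $\rho$.

**Part 2 (The limit separates points).** Let $x\ne y$ and choose $i$ with $x_i\neq y_i$. Put $g=d_i(\cdot,x_i)$ on $\Gamma_i$. For $j>i$, extend $g$ to $K_j$ as $g\circ f_j$, and make it constant along each new rung.

Its slope on $K_j$ is at most $\lambda_j$, so its energy on every $\Gamma_j$ with $j\ge i$ is at most $\operatorname{len}(\Gamma_i)+1$. Also $g(y_j)-g(x_j)=d_i(x_i,y_i)$. Hence
$$\rho(x,y)\ge\frac{d_i(x_i,y_i)^2}{\operatorname{len}(\Gamma_i)+1}>0.$$

**Part 3 (The loss).** Let $\nu$ be a distribution on a countable dense subset of $\mathcal Y$ that gives positive mass to each point of that subset. Define
$$\ell(x,y)=\int\big[\rho(x,y)+\rho(y,z)-\rho(x,z)\big]\,d\nu(z).\tag{9}$$
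The integrand is nonnegative, vanishes when $x=y$, and equals $2\rho(x,y)$ at $z=x$. So $\ell$ is a continuous separating loss. Up to a term that does not depend on $x$, we have $\ell(x,p)=\rho(x,p)-\rho(x,\nu)$.

On any network, and for distributions $p',\nu'$ on its vertices, (1) shows that $U=R(\cdot,p')-R(\cdot,\nu')$ satisfies $QU=2(\nu'-p')$. Outside $\operatorname{supp}p'$, the value of $U$ is thus at least a weighted average of its values at the neighboring vertices. If the set of minimizers of $U$ avoided $\operatorname{supp}p'$, it would be closed under taking neighbors. It would then contain every vertex, a contradiction. So $U$ attains its minimum on $\operatorname{supp}p'$.

Now fix $x\in\mathcal Y$ and a finitely supported $p$. Apply this observation to a subdivision of $\Gamma_j$ that has $x_j$ as a vertex, using the images of $p$ and of finite truncations of $\nu$. Passing to the limit in the truncation and then in $j$ gives
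$$\min_{y\in\operatorname{supp}p}\ell(y,p)\le\ell(x,p).$$
So $\ell$ does not force a hallucination. ∎

## 4 Restoring Hallucination-Free Losses via Discretization

A discrete space always carries a hallucination-free loss, namely the 0-1 loss. The question is how much more a large error can cost than a small one.

### 4.1 Bounding Partial Credit via Effective Resistance

Let $G$ be a finite connected graph on at least two outcomes, whose edges are the elementary errors. Write $\operatorname{dist}$ for its graph distance and $R_G$ for its resistance with unit edge lengths.

**Theorem 5.** *For all integers $D,s\ge1$ there is a constant $C$ with the following property. Let $G$ have maximum degree at most $D$. Let $\ell$ be hallucination-free, with $\ell(x,y)\le1$ when $\operatorname{dist}(x,y)=1$ and $\ell(x,y)\ge2$ when $\operatorname{dist}(x,y)\ge s$. Then $G$ has an edge $aa'$ such that*
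$$\min\{\ell(b,a),\ell(b,a')\}\le C\,R_G(a,b)\qquad\text{for every outcome }b.$$

*Sketch.* The search need not follow the edges of $G$, and it need not be reversible. However, (3) makes it travel between the endpoints of each edge locally. Take the edge $aa'$ that it crosses least often. A Dirichlet energy identity bounds the ratio of this crossing rate to the crossing rate between $a$ and $b$ by $O(R_G(a,b))$. By (3), a large loss at $b$ makes the same ratio large. Appendix A.2 gives the full proof. ∎

### 4.2 The Integer Lattice

Call a loss on $\mathbb Z^d$ *graded* if it is bounded on pairs of neighbors and
$$g_\ell(t):=\inf\{\ell(x,y):\|x-y\|_1\ge t\}\to\infty\qquad\text{as }t\to\infty.$$
The divergence may be arbitrarily slow. The threshold below is the one in Pólya's recurrence theorem for random walks.

**Corollary 6.** *A graded hallucination-free loss on $\mathbb Z^d$ exists if and only if $d\le2$. For $d=2$, every such loss has $g_\ell(t)=O(\log t)$, and this rate is attained. For $d\ge3$, every graded loss forces a hallucination.*

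*Proof.* Let $\ell$ be graded and hallucination-free. Rescale it to be at most $1$ on neighbors, and choose $s$ with $g_\ell(s)\ge2$. Apply Theorem 5 to the box $G=\{0,\dots,N\}^d$, and take $b$ at distance at least $N/2$ from $a$. This gives
$$g_\ell(N/2-1)\le C\max R_G,$$
with $C$ independent of $N$.

The largest resistance in the box is $O(\log N)$ for $d=2$ and is bounded for each $d\ge3$ [10, Ch. 2]. This gives the logarithmic bound for $d=2$ and a contradiction for $d\geq3$. The last assertion follows by Lemma 1(a), since adding the 0-1 loss keeps a loss graded.

For existence, let $h(x)=|x|$ if $d=1$. If $d=2$, let $h$ be the potential kernel of simple random walk. This function is nonnegative, vanishes at $0$, is discrete harmonic elsewhere, and satisfies $h(x)=\frac2\pi\log\|x\|_2+O(1)$ [13, §4.4].

In both cases, $\sum_yp(\{y\})\,h(\cdot-y)$ tends to infinity and is harmonic outside $\operatorname{supp}p$. It therefore attains its minimum on $\operatorname{supp}p$. By Lemma 1(a), the loss $h(x-y)+\ell_{0\text{-}1}(x,y)$ has the required properties. ∎

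## 5 Hallucination in High Dimensions on the Unit Cube

We now return to the Hamming example of [1]. The cube has unbounded degree, so we use a separate argument to obtain the right dependence on the number of bits. Let $H$ denote Hamming distance.

**Theorem 7.** *Let $\ell$ be a loss on $\{0,1\}^d$ that does not force a hallucination, with $\ell(x,y)\le1$ whenever $H(x,y)=1$. For every integer $K\ge4$, there are strings $x,y$ with*
$$H(x,y)\ge\frac{d}{2^{14}K^8}\qquad\text{and}\qquad\ell(x,y)\le1+\frac4K.$$

Thus some error in a constant fraction of the bits costs barely more than the worst error in a single bit. In particular, if $H/A\le\ell\le H$ and $\ell$ does not force a hallucination, then $A=\Omega(d)$. The 0-1 loss attains $A=d$.

*Proof.*

**Part 1 (Outcomes near a common report).** Suppose that $\ell(z,y_i)\le r$ for $i=1,\dots,k$, where $k\ge2$. Apply the hypothesis to the empirical distribution of the $y_i$. Some $i$ then has $\sum_{j\ne i}\ell(y_i,y_j)\le kr$, so some pair $i\neq j$ has $\ell(y_i,y_j)\le kr/(k-1)$.

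By a union bound, if $Y,Y'$ are independent draws from any distribution on $\{y:\ell(z,y)\le r\}$, then
$$\Pr\Big[\ell(Y,Y')\le\frac{k}{k-1}\,r\Big]\ge\frac1{k^2}.\tag{10}$$

**Part 2 (Doubling a random walk).** Let $(S_t)$ be simple random walk on the cube, started uniformly. Put $k_j=K2^j$, $r_0=1$ and $r_{j+1}=r_jk_j/(k_j-1)$. Then
$$r_j\le(1-2/K)^{-1}\le1+4/K.$$
Let $\theta_j=\Pr[\ell(S_0,S_{2^j})\le r_j]$, so that $\theta_0=1$.

Given the midpoint of a walk of length $2^{j+1}$, its two ends are the endpoints of independent walks of length $2^j$ from that midpoint. So (10) and Jensen's inequality give $\theta_{j+1}\ge\theta_j^2/k_j^2$. It follows that
$$2^{-j}\log_2\frac1{\theta_j}\le\sum_{i\ge0}2^{-i}\log_2k_i=2\log_2(2K).$$
Hence, whenever $t$ is a power of two,
$$\Pr[\ell(S_0,S_t)\le1+4/K]\ge(2K)^{-2t}.\tag{11}$$

**Part 3 (The walk moves far).** If $d\le2^{14}K^8$, any two neighbors prove the theorem. Otherwise let $t$ be the largest power of two strictly below $d/(8K^2)^4$.

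If $H(S_0,S_t)<t/2$, then more than $t/4$ steps flip a previously flipped bit. Each step does so with conditional probability at most $t/d$. Therefore
$$\Pr[H(S_0,S_t)<t/2]\le2^t(t/d)^{t/4}<(2K)^{-2t}.$$
Comparing with (11), some pair has loss at most $1+4/K$ and distance at least $t/2\ge d/(2^{14}K^8)$. ∎

## 6 Discussion and Conclusion

Hallucinations caused by a low-dimensional surrogate for the mode can be removed by enlarging the surrogate. Those studied here depend on the dimension of the outcome space, and no continuous redesign of the target removes them beyond dimension one. Discretizing gains exactly one more dimension on the integer lattice, with logarithmic partial credit. Elsewhere, a predictor that must stay in the support has to use a saturating loss or depart from Bayes-optimal prediction, for example by sampling or by restricting its decoder to known possible outcomes.

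These are worst-case results. They do not say how often hallucinations occur on real data, and Theorem 2 gives no lower bound on the distance from a hallucinated report to the support. It remains open whether every graded loss on $\mathbb Z^3$ has optimal reports arbitrarily far from the support. The loss in (9) is generally asymmetric, and we do not know which one-dimensional spaces carry a symmetric one.

**Broader Impacts:** The results identify a source of impossible outputs that more data and larger models cannot remove. They support checking the feasibility of structured predictions separately from minimizing their loss.

## Appendix A: Omitted Proofs

### A.1 Omitted Proof from §2

*Proof of Lemma 1(b).* Let $p$ be a Borel distribution with support $S$, and let $x\notin S$. Consider the zero-sum game with continuous payoff $\ell(x,y)-\ell(x',y)$, where $x',y\in S$.

Against every finitely supported distribution of $y$, some $x'$ has nonnegative expected payoff. By uniform continuity, the same holds for every Borel distribution of $y$. The minimax theorem for continuous games on compact sets gives a distribution $\mu$ on $S$ with $\ell(\mu,y)\le\ell(x,y)$ for all $y\in S$. By Jensen's inequality,
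$$\int\sqrt{\ell(x',y)}\,d\mu(x')\le\sqrt{\ell(x,y)}\qquad\text{for all }y\in S.$$

Equality at $y$ would force $\ell(\cdot,y)$ to equal $\ell(x,y)>0$ throughout $\operatorname{supp}\mu$. This is impossible when $y\in\operatorname{supp}\mu$. So the inequality is strict at some point of $S$. By continuity it is strict on a set of positive $p$-measure. Integrating against $p$ shows that some report in $S$ is strictly better than $x$ under $\sqrt\ell$. ∎

### A.2 Omitted Proof from §4

*Proof of Theorem 5.* Take the chain from Theorem 1, with stationary distribution $m$. For $x\ne y$, define the crossing rate
$$\kappa(x,y)=m(x)\Pr\nolimits_x[\tau_y<\tau_x^+]=\frac1{\mathbb E_x\tau_y+\mathbb E_y\tau_x}.$$
The second equality holds for every finite irreducible chain [14, Ch. 2]. So $\kappa$ is symmetric and $1/\kappa$ satisfies the triangle inequality.

Let $aa'$ be an edge of $G$ with the smallest rate, $\kappa_0$. Then
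$$\kappa(x,y)\ge\kappa_0/\operatorname{dist}(x,y).\tag{12}$$
The claim is trivial for $b\in\{a,a'\}$. For any other $b$, put
$$\Lambda=\min\{\ell(b,a),\ell(b,a')\},\qquad\theta=\frac{\kappa(a,b)}{\kappa_0},\qquad\phi(x)=\Pr\nolimits_x[\tau_b<\tau_a].$$

**Part 1 ($\Lambda\le\max\{2,3/\theta\}$).** Suppose that $\Lambda\ge2$, and consider one excursion from $a$. Let $q$ be the probability that it visits $a'$. Let $q_b$ and $q_{a'}$ be the probabilities that it meets $\{b,a'\}$ first at $b$ and first at $a'$, respectively. By (3),
$$\frac{q_b}{q_b+q_{a'}}=\Pr\nolimits_a[\tau_b<\tau_{a'}]\le\frac1\Lambda,\qquad\phi(a')\le\frac1\Lambda.$$
Since $q_{a'}\le q$, the excursion visits $b$ with probability
$$q_b+q_{a'}\phi(a')\le\frac q{\Lambda-1}+\frac q\Lambda\le\frac{3q}\Lambda.$$
This probability equals $\theta q$, so $\Lambda\le3/\theta$.

**Part 2 (Edges near $a$ or $b$).** For $x\ne a$, an excursion from $a$ that reaches $x$ goes on to reach $b$ with probability $\phi(x)$. Hence $\kappa(a,x)\phi(x)\le\kappa(a,b)$. By (12), and by the same argument from $b$,
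$$\phi(x)\le\theta\operatorname{dist}(a,x),\qquad1-\phi(x)\le\theta\operatorname{dist}(b,x).$$

If $1/\theta\le4s$, then $\Lambda\le12s$. Since $R_G(a,b)\ge1/D$, the claim follows in this case.

Assume now that $1/\theta>4s$, and let $\psi$ be $\phi$ clipped to $[\frac14,\frac34]$. Then $\psi$ is constant on every edge that has an endpoint at distance less than $s$ from $a$ or $b$.

**Part 3 (The remaining edges).** Color the remaining edges so that distinct edges of one color are at distance at least $s$. A greedy coloring uses at most some number $k=k(D,s)$ of colors. Fix a color, and let $W$ consist of $a$, $b$ and the endpoints of the edges of that color. For $x,y\in W$, put
$$J(x,y)=m(x)\Pr\nolimits_x[X_{\tau_W^+}=y].$$

The restriction of $m$ to $W$ is invariant for the chain watched on $W$. So both the row sums and the column sums of $J$ are given by $m$. Consequently,
$$\frac12\sum_{x,y\in W}J(x,y)(\phi(x)-\phi(y))^2=\sum_{x\in W}\phi(x)\sum_{y\in W}J(x,y)(\phi(x)-\phi(y))=\kappa(a,b).\tag{13}$$
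For the last equality, the inner sum vanishes at $x\notin\{a,b\}$ by the strong Markov property. The term $x=a$ vanishes because $\phi(a)=0$. The term $x=b$ equals $m(b)\Pr_b[\tau_a<\tau_b^+]$.

Let $xy$ be an edge of the chosen color. All points of $W\setminus\{x,y\}$ are at distance at least $s$ from $y$. By (3), the chain started at $x$ first meets $W\setminus\{x\}$ at $y$ with probability at least $\frac12$. Since successive excursions from $x$ are independent and identically distributed,
$$J(x,y)\ge\tfrac12\,m(x)\Pr\nolimits_x[\tau_{W\setminus\{x\}}<\tau_x^+]\ge\tfrac12\kappa(x,y)\ge\tfrac12\kappa_0.$$
The same bound holds for $J(y,x)$.

By (13), the sum of $(\phi(x)-\phi(y))^2$ over the edges of this color is at most $2\theta$. Summing over colors and using Part 2 gives $\mathcal E(\psi)\le2k\theta$ on $G$. Since $\psi(b)-\psi(a)=\frac12$, we get $1/\theta\le8kR_G(a,b)$. Part 1 now gives $\Lambda\le24kR_G(a,b)$. ∎
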